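# The Price of Truthful Demands in Incentivizing Participatory Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A participatory sensing system can reward data with service instead of money. The reward is considered fair if the fraction of each user's demand that is met is proportional to her contribution. However, demands are self-declared and can be inflated. In this paper, we determine how much of this fairness a truthful scheme can keep. We assume that contributions are observed, that resources are divisible, and that each user lists alternative resource bundles and maximizes the expected fraction of her demand that is met. For every class of bundles closed under halving and under taking disjoint copies, we prove that the best worst-case ratio of a truthful scheme is *exactly the integrality gap* of the associated 0/1 packing problem. An all-or-nothing lottery attains this ratio. It equals $1+1/k$ for arbitrarily many service pools when no demand exceeds $1/k$ of a pool, and $m+1$ for arbitrarily many servers with $m$ resources each. With a single pool or server and one bundle per user, the ratios are $1+\Theta(1/k)$ and $\Theta(\log m)$. In contrast, with $N\ge 4k$ users on a single pool, truthful schemes can guarantee only a $\Theta(\sqrt{k/N})$ fraction of the optimal logarithmic social welfare.

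## I. Introduction

Participatory sensing collects data from the handsets of ordinary users, and it lasts only as long as they have a reason to take part. Luo and Tham [1] proposed to pay them in kind. Each contributor also consumes the service built from the data, so the provider can ask how much service she needs and reward her with a quota. They gave two schemes. Incentive with Demand Fairness (IDF) makes a user's *fill rate*, the fraction of her demand that is met, proportional to her contribution until she is fully satisfied. Iterative Tank Filling (ITF) maximizes a logarithmic social welfare of the fill rates.

Both schemes depend on demands that only the users know. Under IDF, a rationed user can gain by inflating her demand. For ITF, equilibrium demands are derived in [1], but they are determined by contributions and costs, and the authors point out that they can differ from what users need. This raises two questions. How much demand fairness can be kept if users must be willing to declare their true demands? How much social welfare can be kept?

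We answer both for observed contributions and users who maximize their expected fill rates. For fairness, we design a scheme called Lottery with Demand Fairness (LDF), which serves each user fully or not at all. Whole demands cannot be packed perfectly, so LDF loses a factor $\Gamma$, the integrality gap of the underlying packing problem. This loss looks avoidable, because the service is divisible and users value partial service.

Our main result is that it cannot be avoided. **If users may list alternative bundles, from any class closed under halving and disjoint copying, then no truthful scheme has a worst-case ratio better than $\Gamma$.** In this sense, private demands make a divisible service indivisible. The reason is that partial service for a large demand is worth more to a user with a small demand, who must then be compensated for not lying. We show that this compensation can be made to accumulate along a chain of users until it becomes infeasible.

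The chain needs many resources. We therefore also determine the order of the loss on a single pool, which is the setting of [1], and on a single server. If no demand exceeds $1/k$ of the pool, truthful fairness costs a factor $1+\Theta(1/k)$. The welfare objective of ITF behaves very differently: with $N\ge4k$ users it costs a factor $\Theta(\sqrt{N/k})$, which is achieved by ignoring the declarations altogether.

## II. Related Work

Rewarding data with access to data has been studied for federated learning [2] and for pairwise exchange [3]. Those works concern the incentive to contribute. We take contributions as observed, as in [1], and study the incentive to declare demands.

With equal contributions, IDF is proportional rationing, which is known to induce inflated orders [4]. Sprumont [5] showed that the uniform rule is the only deterministic rule that is strategyproof, efficient and anonymous. Work on max-min fill rates usually assumes honest demands [6]. Recently, Salamat et al. [7] treated private demands for deterministic sequential rules with one resource and known distributions. We allow randomization and general packing constraints, and assume no prior.

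Our scheme combines two known ideas. The first is that max-min fair lotteries are group strategyproof when users are either satisfied or not. This is due to Bogomolnaia and Moulin [8] and was generalized by Kurokawa et al. [9], and our truthfulness proof follows the same line. Related lotteries appear in [10], [11]. In particular, for one pool and equal contributions, LDF is essentially the fair lottery that Arnosti and Bonet [12] give for groups needing all their tickets.

The second idea is to divide a fractional solution by the integrality gap and decompose it into integer solutions. It is due to Carr and Vempala [13], and was used for welfare maximization with money by Lavi and Swamy [14] and without money by Dughmi and Ghosh [15]. In those works the goods are indivisible and the gap is the guarantee of a particular method. Here the goods are divisible, and our main contribution is to prove that the gap binds *every* truthful scheme.

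Finally, Cole et al. [16] truthfully give each user a $1/\mathrm e$ fraction of her proportionally fair utility, for homogeneous valuations. That benchmark is unchanged when a utility is divided by a demand, so it does not equalize fill rates.

## III. System Model

We consider one time slot with $N$ users and a countable set of divisible resources, each normalized to capacity 1. A *bundle* is a nonzero vector of resource amounts in $[0,1]$, finitely many of them positive. The application determines a public class $\mathcal B$ of bundles.

User $i$ has an observed contribution $\psi_i>0$ and a private *demand* $D_i$, which is a finite nonempty subset of $\mathcal B$. Its elements are her *options*, e.g., what she would need at each server within reach. She uses one option in a slot, so a resource vector $z$ gives her the fill rate
$$\phi(D_i,z)=\max\{t\in[0,1]:\ tb\le z\text{ for some }b\in D_i\}.$$

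A *scheme* maps the contributions and declared demands of any number of users to random vectors $z_i\ge0$ that always satisfy $\sum_i z_i\le\mathbf 1$. There is no money and no verification. The scheme is *truthful* if declaring $D_i$ maximizes $\mathbb E\,\phi(D_i,z_i)$, whatever the others declare. Any increasing function of the expected fill rate gives the same incentives.

For bundles $b_1,\dots,b_n$, define the packing polytope
$$P(b_1,\dots,b_n)=\Big\{t\in[0,1]^n:\ \sum_i t_ib_i\le\mathbf 1\Big\}.$$
Let $X(D)$ be the convex hull of the polytopes $P(b_1,\dots,b_N)$ over all choices $b_i\in D_i$. This is the set of expected fill rates that a provider who knew the demands could achieve. It is compact, convex and closed downward.

The *entitlement* of user $i$ is
$$\hat x_i=\min\{1,\lambda\psi_i\},$$
where $\lambda\le1/\min_i\psi_i$ is the largest number for which $\hat x\in X(D)$. On a single pool, $\hat x$ is the vector of IDF fill rates. With equal contributions, $\hat x_i$ is the max-min expected fill rate.

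A scheme is *$\rho$-fair* if, on every profile of true demands, each user's expected fill rate is at least $\hat x_i/\rho$. The *price of truthfulness* is the infimum of $\rho$ over truthful schemes.

The *integrality gap* $\Gamma=\Gamma(\mathcal B)\in[1,\infty]$ is the smallest number such that
$$\max_{t\in P}w\cdot t\ \le\ \Gamma\max_{t\in P\cap\{0,1\}^n}w\cdot t$$
for all $w\ge0$ and all $P=P(b_1,\dots,b_n)$ with $b_1,\dots,b_n\in\mathcal B$, repetitions allowed.

We call $\mathcal B$ *replicable* if it satisfies two conditions:

1. If $b\in\mathcal B$, then $b/2\in\mathcal B$.
2. Every finite list of bundles in $\mathcal B$ has infinitely many copies in $\mathcal B$, obtained by renaming resources, on pairwise disjoint sets of resources.

We use two examples, for integers $k,m\ge1$. In the class of *pools*, a bundle uses one resource, in an amount at most $1/k$. In the class of *servers*, resources come in groups of $m$, and a bundle is any bundle within one group. Both are replicable when the number of pools or servers is unlimited.

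## IV. Truthful Incentive with Fairness

Let us first see that randomization is necessary.

**Proposition 1.** *Consider a single pool, demands at most $1/k$, and $N\ge2k$ users with equal contributions. A deterministic truthful $\rho$-fair scheme has $\rho\ge N/(3k)$.*

*Proof.* If everybody demands $2/N$, some user receives at most $1/N$. By truthfulness, she also receives at most $1/N$ when she declares $1/k$. If $1/k$ is her true demand, her fill rate is thus at most $k/N$. The total demand is at most 3, so her entitlement is at least $1/3$. ∎

Next, suppose that a user with a fair fill rate of 75% is fully served with probability 75% and otherwise gets nothing. Inflating her demand no longer helps, since she cannot use the excess. However, it is not enough to select the fairest lottery of this kind. With equal contributions and demands $0.5$ and $0.51$ on one pool, it serves each user half of the time, and the second user gains by declaring $0.5$. We therefore compute the fair *divisible* solution and always scale it by the same factor.

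**Lemma 1** ([13], [14]). *Let $\Gamma<\infty$ and $t\in P(b_1,\dots,b_n)$, with all $b_i\in\mathcal B$. There is a random set $S$ such that $\sum_{i\in S}b_i\le\mathbf 1$ always holds and $\Pr(i\in S)=t_i/\Gamma$.*

*Proof.* Otherwise some $w$ satisfies $w\cdot t/\Gamma>\max w\cdot u$, where $u$ ranges over the 0/1 points of the polytope. Replacing the negative entries of $w$ by zero does not decrease the left side and does not change the right side. This contradicts the definition of $\Gamma$. ∎

The *fair vector* $x^*\in X(D)$ lexicographically maximizes the ratios $x_i/\psi_i$, sorted in ascending order. It has the usual bottleneck property.

**Lemma 2.** *If $y\in X(D)$ and $y_j>x^*_j$, then some user $l$ has $y_l<x^*_l$ and $x^*_l/\psi_l\le x^*_j/\psi_j$.*

*Proof.* Otherwise, take a small step from $x^*$ toward $y$. No ratio that was at most $x_j^*/\psi_j$ decreases, the ratio of $j$ increases, and all other ratios stay above these. This is a lexicographic improvement. ∎

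The resulting scheme is given as Algorithm 1.

> **Algorithm 1: Lottery with Demand Fairness (LDF)**
>
> **Input:** declared demands $D$, contributions $\psi$, the gap $\Gamma$.
> **Output:** $z_1,\dots,z_N$.
>
> 1. Compute the fair vector $x^*$ of $X(D)$.
> 2. Draw options $b_i\in D_i$ and a point $t\in P(b_1,\dots,b_N)$ such that $\mathbb E\,t=x^*$.
> 3. Draw a set $S$ for this $t$ as in Lemma 1.
> 4. Set $z_i=b_i$ for $i\in S$, and $z_i=0$ otherwise.

**Theorem 1.** *For every class with $\Gamma<\infty$, LDF has the following properties.*

*(a) A truthful user has expected fill rate $x_i^*/\Gamma\ge\hat x_i/\Gamma$. Hence LDF is $\Gamma$-fair.*

*(b) No coalition can misreport so that all its members strictly gain. In particular, LDF is truthful.*

*(c) A truthful user's expected fill rate is nondecreasing in her contribution.*

*Proof.* (a) User $i$ is fully served with probability $x_i^*/\Gamma$ and otherwise gets nothing. Suppose that $\hat x_j>x_j^*$. By Lemma 2, some $l$ has $\hat x_l<x_l^*\le1$ and $x_l^*/\psi_l\le x_j^*/\psi_j$. Then $\hat x_l=\lambda\psi_l$, so $\lambda<x_l^*/\psi_l\le x_j^*/\psi_j<\lambda$, a contradiction.

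(b) Suppose that a nonempty coalition $C$ changes the profile from $D$ to $D'$ and all its members gain. Let $x$ and $x'$ be the two fair vectors. With $(b,t)$ drawn in line 2 on input $D'$, put
$$y_i=\mathbb E\,[\,t_i\,\phi(D_i,b_i)\,].$$
The true expected fill rate of user $i$ is now $y_i/\Gamma$. We have $y\le x'$, with equality outside $C$. Also $y\in X(D)$, because the allocation $(t_ib_i)_i$ is feasible and $\phi(D_i,t_ib_i)\ge t_i\phi(D_i,b_i)$.

Let $W=\{i:y_i>x_i\}$, which contains $C$, and let $j\in W$ minimize $x_j/\psi_j$. By Lemma 2, some $l$ has $y_l<x_l$ and $x_l/\psi_l\le x_j/\psi_j$. Since $l\notin C$, we have $x_l'=y_l<x_l$.

Let $v$ equal $x$ outside $C$ and zero on $C$. Then $v\in X(D')$ and $v_l>x_l'$. By Lemma 2 for $D'$, some $i$ has $v_i<x_i'$ and $x_i'/\psi_i\le x_l'/\psi_l$. This user is in $W$, since either $i\in C$ or $y_i=x_i'>x_i$. Therefore
$$\frac{x_i}{\psi_i}<\frac{y_i}{\psi_i}\le\frac{x_i'}{\psi_i}\le\frac{x_l'}{\psi_l}<\frac{x_l}{\psi_l}\le\frac{x_j}{\psi_j},$$
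which contradicts the choice of $j$.

(c) Let $\psi'$ be obtained by raising $\psi_i$, and let $x,x'$ be the fair vectors for $\psi,\psi'$. Suppose that $x_i'<x_i$. Among the users with $x_l'<x_l$, choose $l$ to minimize $x_l'/\psi_l'$. Lemma 2 for $x'$ gives $j$ with $x_j<x_j'$ and $x_j'/\psi_j'\le x_l'/\psi_l'$. Here $j\ne i$, so $\psi_j'=\psi_j$. Lemma 2 for $x$ then gives $h$ with $x_h'<x_h$ and $x_h/\psi_h\le x_j/\psi_j$. Hence $x_h'/\psi_h'<x_j/\psi_j<x_l'/\psi_l'$, which contradicts the choice of $l$. ∎

## V. The Price of Truthfulness

### A. Imitation in a Large Population

Our lower bounds use a finite form of the familiar connection between truthfulness and absence of envy in large markets (see, e.g., [17]).

Take a finite set of *positions*, each carrying a demand and a contribution. Independently, each position is vacant with a fixed probability $\eta\in(0,1)$ and is otherwise occupied by one user. Further users may be permanently present. Number all users in uniformly random order and run the scheme on their true demands. Let $z_p$ be the allocation of the occupant of $p$, with $z_p=0$ if $p$ is vacant. All averages below include the vacant positions.

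**Lemma 3.** *Let $G$ and $H$ be disjoint sets of at least $M$ positions each, all with the same contribution. For each $h\in H$, let $g_h$ be a continuous function with $0\le g_h(z)\le\phi(D_p,z)$ for all $p\in G$ and all $z$. Put*
$$F=\frac1{|G|}\sum_{p\in G}\phi(D_p,z_p),\qquad F'=\frac1{|H|}\sum_{h\in H}g_h(z_h).$$
*Under any truthful scheme, as $M\to\infty$,*
$$\mathbb EF\ge(1-o(1))\,\mathbb EF'-o(1/M).$$

*Proof.* Consider an occupied set $S$ with $p\in S$ and $h\notin S$. If the occupant of $p$ declares $D_h$, the input of the scheme is distributed exactly as for the occupied set $S-p+h$. Truthfulness gives
$$\mathbb E[\phi(D_p,z_p)\mid S]\ \ge\ \mathbb E[g_h(z_h)\mid S-p+h].$$
The two occupied sets are equally likely, and vacant positions contribute zero. Summing over $S$ gives
$$\mathbb E[\phi(D_p,z_p)\,\mathbf 1\{h\text{ vacant}\}]\ \ge\ \mathbb E[g_h(z_h)\,\mathbf 1\{p\text{ vacant}\}].$$
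Averaging over $p\in G$ and $h\in H$ yields $\mathbb E[V_HF]\ge\mathbb E[V_GF']$, where $V_G$ and $V_H$ are the vacant fractions of $G$ and $H$.

By Hoeffding's inequality, both fractions are within $\xi=M^{-1/3}$ of $\eta$, except with probability at most $\pi=4\exp(-2M^{1/3})$. As $F,F'\in[0,1]$, for large $M$ we get
$$(\eta+\xi)\,\mathbb EF+\pi\ \ge\ (\eta-\xi)(\mathbb EF'-\pi),$$
which proves the lemma. ∎

### B. Optimality of All-or-Nothing Service

**Theorem 2.** *Let $\mathcal B$ be replicable, with no bound on the number of users or of options per user. Then the price of truthfulness is exactly $\Gamma(\mathcal B)$. LDF attains it when it is finite, and no truthful scheme is $\rho$-fair for any $\rho<\Gamma(\mathcal B)$.*

*Proof.* The upper bound is Theorem 1. Suppose that a truthful scheme is $\rho$-fair with $\rho<\Gamma$.

*Step 1: Beating the gap requires partial service.* By the definition of $\Gamma$, there are $b_1,\dots,b_n\in\mathcal B$, weights $w\ge0$ and a point $x\in P=P(b_1,\dots,b_n)$ such that
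$$w\cdot x>\rho I,\qquad\text{where } I=\max_{t\in P\cap\{0,1\}^n}w\cdot t.$$
After deleting the indices with $w_ix_i=0$ and rescaling $w$, we may assume that all $w_i$ and $x_i$ are positive and $\sum_iw_i=1$. Choose $\eta\in(0,1)$ and $\theta>0$ with
$$(1-\eta)\,w\cdot x/\rho\ \ge\ I+2\theta.\tag{1}$$

Measure the partial service in $t\in P$ by
$$\Phi(t)=\sum_iw_i\min\{t_i,1-t_i\}.$$
The compact set $\{t\in P:w\cdot t\ge I+\theta\}$ contains no 0/1 point, so on this set $\Phi$ is at least some $\kappa>0$. Since $w\cdot t\le1$ and $\Phi\ge0$, it follows that
$$\Phi(t)\ \ge\ \kappa\,(w\cdot t-I-\theta)\qquad\text{for all }t\in P.\tag{2}$$
Fix an integer $L$ with $(L-1)\kappa\theta>1$. All these quantities stay fixed as $M\to\infty$.

*Step 2: The population.* For $\ell=1,\dots,L$, level $\ell$ consists of $M^\ell$ *sites*. Each site $s$ is a copy $b_1^s,\dots,b_n^s$ of the bundles, on resources of its own. It has $n$ positions, each vacant with probability $\eta$. Position $(s,i)$ at level $\ell$ has contribution $x_i$ and demand
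$$\{b_i^s\}\ \cup\ \{\tfrac12b_i^{s'}:\ s'\text{ is a site of level }\ell-1\},$$
where the second set is empty for $\ell=1$.

Whichever positions are occupied, it is feasible to give $x_ib_i^s$ to every occupant. Hence the occupant of $(s,i)$ is always entitled to at least $x_i$.

Let $f_{s,i}$ be the realized fill rate at $(s,i)$, and let $t_{s,i}=\phi(\{b_i^s\},z_{s,i})$ be the fill rate from her own site alone. The vector $t_s=(t_{s,i})_i$ lies in $P$. Write $\langle\cdot\rangle_\ell$ for the expected average over the sites of level $\ell$, and put
$$A_\ell=\langle w\cdot t_s\rangle_\ell\in[0,1].$$

*Step 3: Almost all service comes from a user's own site.* If $f_{s,i}>t_{s,i}$, the user attains her fill rate at a site $s'$ of level $\ell-1$. She then holds at least $f_{s,i}\|b_i\|_\infty/2$ of a fixed resource on which $b_i^{s'}$ is largest. These resources have total capacity $M^{\ell-1}$, while level $\ell$ has $M^\ell$ sites. Hence
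$$0\le\langle f_{s,i}-t_{s,i}\rangle_\ell\le\frac{2}{M\|b_i\|_\infty}=o(1).\tag{3}$$
Fairness gives $\langle f_{s,i}\rangle_\ell\ge(1-\eta)x_i/\rho$. By (1) and (3), every level satisfies
$$A_\ell\ \ge\ I+2\theta-o(1).\tag{4}$$

*Step 4: Partial service at one level must be repaid at the next.* Fix $i$ and $\ell<L$. Let $G$ and $H$ be the positions with index $i$ at levels $\ell+1$ and $\ell$, respectively. They all have contribution $x_i$. For $h=(s,i)\in H$, every demand in $G$ contains $b_i^s/2$. We may therefore apply Lemma 3 with $g_h=\phi(\{b_i^s/2\},\cdot)$, for which
$$g_h(z_h)=\min\{1,2t_{s,i}\}=t_{s,i}+\min\{t_{s,i},1-t_{s,i}\}.$$
Together with (3), the lemma gives
$$\langle t_{s,i}\rangle_{\ell+1}\ \ge\ \big\langle t_{s,i}+\min\{t_{s,i},1-t_{s,i}\}\big\rangle_\ell-o(1).$$
Multiply by $w_i$, sum over $i$, and use (2) and (4):
$$A_{\ell+1}\ \ge\ A_\ell+\langle\Phi(t_s)\rangle_\ell-o(1)\ \ge\ A_\ell+\kappa(A_\ell-I-\theta)-o(1)\ \ge\ A_\ell+\kappa\theta-o(1).$$
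Thus $A_L\ge(L-1)\kappa\theta-o(1)>1$ for large $M$, a contradiction. ∎

Theorem 2 reduces the incentive question to a packing question, as our two examples illustrate.

**Corollary 1.** *With arbitrarily many pools or servers, the price of truthfulness is exactly $1+1/k$ for pools and exactly $m+1$ for servers. Both values are unchanged if all contributions are equal.*

*Proof.* *Servers.* The packing problem separates over servers. On one server, a vertex of $P$ has at most $m$ fractional coordinates. Its integral part and these single bundles form at most $m+1$ feasible sets that cover its support. Hence $\Gamma\le m+1$.

Conversely, for each resource take a bundle using 1 of it and $\varepsilon$ of every other resource. Add one bundle using $\varepsilon$ of every resource. No two of these $m+1$ bundles fit together, but $x_i=1/(1+m\varepsilon)$ is feasible. Unit weights and $\varepsilon\to0$ give $\Gamma\ge m+1$.

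*Pools.* Again consider one pool. Taking $k+1$ equal bundles of size slightly above $1/(k+1)$ gives $\Gamma\ge1+1/k$.

For the converse, assume that not all bundles fit. The fractional optimum takes bundles in decreasing order of weight per unit size. It consists of a set $A$ of total size $T\le1$ and part of one bundle of size $a$, with excess $\delta=T+a-1>0$. If $T\ge k/(k+1)$, then $A$ has at least $k/(k+1)$ of the optimal weight.

Otherwise $\delta<1/(k(k+1))\le1/(2k)$. An inclusion-minimal set of size at least $\delta$ is a single bundle or has size below $2\delta$, so its size is at most $1/k$. Since $T-(k-1)/k\ge\delta$, we can remove $k-1$ such sets from $A$ and leave a remainder of size at least $\delta$. Together with the last bundle, this gives $k+1$ groups, each of size at least $\delta$. Dropping the group of least weight leaves a feasible set with at least $k/(k+1)$ of the optimal weight.

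In both lower-bound examples, $x$ can be taken constant. The proof of Theorem 2 then uses equal contributions. ∎

We do not claim that Algorithm 1 is efficient for every class. For pools, the optimal ratio can be attained efficiently.

**Proposition 2.** *For any number of pools and rational inputs, a variant of LDF runs in polynomial time, is $(1+1/k)$-fair, and satisfies Theorem 1(b) and (c).*

*Proof.* Replace $X(D)$ by the larger polytope $\bar X(D)$ of vectors $(\sum_{b\in D_i}t_{ib})_i$, where $t\ge0$, $\sum_bt_{ib}\le1$ and $\sum_{i,b}t_{ib}b\le\mathbf 1$. Its fair vector, and a corresponding $t$, are found by a polynomial number of linear programs.

It suffices to give user $i$ option $b$ with probability $t_{ib}/\Gamma$, and nothing with the remaining probability. Indeed, the proof of Theorem 1 then applies with $y_i=\sum_bt_{ib}\phi(D_i,b)$, which defines a point of $\bar X(D)$.

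Move each user's weight at a pool to her smallest option there. View the positive $t_{ib}$ as edges between users and pools. A cycle with $2c$ edges admits a nonzero perturbation that preserves its $c$ user totals and $c-1$ of its pool loads. Choose the sign so that the remaining load does not increase, and move until an edge vanishes. Repeating this leaves a forest.

Each node now has a distribution on sets of its edges with marginals $t_{ib}/\Gamma$. A user selects at most one edge, and a pool uses Lemma 1. The latter distribution is computable in polynomial time, with polynomial support, given an efficient algorithm that finds a 0/1 point within a factor $\Gamma$ of the fractional optimum for any $w\ge0$ [13], [14]. The proof of Corollary 1 provides one.

Root each tree and sample downward, conditioning each node on the state of the edge to its parent. By induction, every node has its prescribed distribution. The selected edges are therefore feasible and have the required marginals. ∎

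### C. A Single Pool or Server

We now turn to systems that cannot be replicated, beginning with the setting of [1].

**Theorem 3.** *On a single pool with demands at most $1/k$ and arbitrary contributions, the price of truthfulness lies between $1+1/(12k)$ and $1+1/k$.*

*Proof.* The upper bound is Proposition 2. For the lower bound, take a truthful $\rho$-fair scheme and put $\beta=1/\rho$. Rescale the capacity to $2k$, so that demands up to 2 are allowed.

There are $2k-1$ permanent users with demand 1 and contribution $3M$. A set $G$ has $M$ positions with demand 1, and a set $H$ has $M$ positions with demand 2. All positions have contribution 1, and $\eta=1/2$. The permanent users are entitled to full service. The others are entitled to share the remaining unit in proportion to their demands.

Count only service up to each user's demand. Let $A_G$ and $A_H$ be the expected total service in $G$ and $H$, and let $Z$ be the total shortfall of the permanent users. Fairness and the law of large numbers give
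$$\mathbb EZ\le(2k-1)(1-\beta),\qquad A_H\ge\tfrac23\beta-o(1).$$

The users in $G\cup H$ receive at most $1+Z$ in total. Truncating each allocation in $H$ at 1 therefore removes at most $Z$. Lemma 3 with $g_h(z)=\min\{1,z\}$ gives $A_G\ge A_H-\mathbb EZ-o(1)$. Since $A_G+A_H\le1+\mathbb EZ$, letting $M\to\infty$ yields
$$\tfrac43\beta\le1+2(2k-1)(1-\beta).$$
Thus $1-\beta\ge1/(12k-2)$, and so $\rho\ge1+1/(12k)$. ∎

The next result shows that the conclusion of Theorem 2 can fail badly without copies and alternatives. A single server still has gap $m+1$, but its price is exponentially smaller.

**Theorem 4.** *On a single server with $m\ge2$ resources, where each user has and declares one option, the price of truthfulness is $\Theta(\log m)$.*

*Proof. Upper bound.* Let $B=\log_2(4m)$. We first show that the bundles with all entries at most $1/B$ have gap at most 24.

Given a fractional point $t$, pick each bundle independently with probability $t_i/12$. Discard a picked bundle if the other picked bundles load some resource to at least $1-1/B$. The remaining set is feasible. On each resource, $B$ times the load of the others is a sum of independent $[0,1]$ variables with mean at most $B/12\le(B-1)/6$. By the Chernoff bound, it reaches $B-1$ with probability at most $2^{-(B-1)}=1/(2m)$. So bundle $i$ remains with probability at least $t_i/24$, as required.

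Now replace each declared bundle $b$ by $\sigma b$, where $\sigma=\min\{1,1/(B\|b\|_\infty)\}$, and run LDF for this smaller class. Every vector $z$ handed out has entries at most $1/B$, so for every bundle $b$ and its factor $\sigma$,
$$\phi(\{b\},z)=\sigma\,\phi(\{\sigma b\},z).$$
A user thus has the same incentives as one with demand $\sigma b$, and the scheme is truthful. Shrinking demands does not lower entitlements, and $\sigma\ge1/B$. Hence the scheme is $24B$-fair.

*Lower bound.* Fix $J\ge1$, let $K=8^J$, and take $2^JK$ points. For each $j=1,\dots,J$, put $s_j=2^{J-j+1}$ and proceed as follows:

- Cut the points into $Ks_j$ equal cells.
- Group these cells into $K/8^j$ *$j$-blocks* of $8^js_j$ cells each.
- For every set of $s_j$ cells in one $j$-block, create a resource that *covers* their points.

Each resource covers $2^J$ points. The number of resources is at most
$$\sum_{j=1}^JK(\mathrm e\,8^j)^{s_j}\le J8^J\exp(4\cdot2^J).$$
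For large $m$, we can therefore choose $2^J=\Omega(\log m)$. Let $a_v$ be the indicator vector of the resources that cover point $v$.

For each $v$ and each *size* $j=0,\dots,J$, create $4^{J-j}M$ positions with demand $2^{j-J}a_v$. Contributions are equal and $\eta=1/2$. The total demand on a resource is at most $2^{2J+1}M$, so every entitlement is at least $\mu=1/(2^{2J+1}M)$.

Take a truthful $\rho$-fair scheme, and let $F_j$ be the expected average fill rate over all positions of size $j$. Fairness gives $F_J\ge\mu/(2\rho)$.

Define the *volume* of a user of size $j$ as $2^{j-J}$ times her fill rate. She holds at least this much of every resource covering her point. The expected total volume of size $j$ is $K2^{-j-1}F_j/\mu$. Some $K$ resources cover all points, so the total volume is at most $K$. Hence $F_0\le2\mu$, and every $F_j$ is $O(\mu)$ for fixed $J$.

For $j\ge1$, a user of size $j$ with fill rate above $1/2$ has volume above $1/s_j$. Any $s_j$ or fewer users in a $j$-block share a resource. The block thus contains fewer than $s_j$ such users, and their total volume is at most 1. Over all $j$-blocks their volume is at most $K/8^j$, so they contribute at most $2\cdot4^{-j}\mu$ to $F_j$.

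The allocation of any other user of size $j$ would give twice the fill rate to a user of size $j-1$ at the same point. Applying Lemma 3 at each point gives
$$F_j\le\tfrac12F_{j-1}+2\cdot4^{-j}\mu+o(\mu).$$
Multiplying by $2^j$ and summing yields $2^JF_J\le4\mu+o(\mu)$. Letting $M\to\infty$, we obtain $\rho\ge2^J/8=\Omega(\log m)$. ∎

## VI. Truthful Incentive with Social Welfare Maximization

We return to a single pool with demands at most $1/k$. Social welfare is $\sum_iU_i(x_i)$, where $x_i$ is the expected fill rate. Each $U_i$ is public, concave and nondecreasing, with $U_i(0)=0$. The objective of ITF has this form, with $U_i(x)=\psi_i\log(1+\Psi x/c_i)$ for a public quality of service $\Psi$ and public costs $c_i$. The following bound resembles the square-root bound for one-sided matching in [18].

**Theorem 5.** *Let $N\ge4k$. A scheme that ignores all declarations obtains at least $\frac12\sqrt{k/N}$ of the optimal welfare. If $U_i(x)=\ln(1+x)$ for all $i$, no truthful scheme guarantees more than $8\sqrt{k/N}$ of it.*

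*Proof.* Rescale the capacity to $k$, so that demands are at most 1. Let $r=\sqrt{N/k}\ge2$.

With probability $1/2$, give everybody $k/N=1/r^2$. Otherwise, give one unit to each of the $k$ users with the largest $U_i(1)$. Let $q^*$ be an optimal allocation, which by concavity can be taken deterministic. The first branch gives each user with $q_i^*\le1/r$ at least $1/r$ of her optimal utility. There are at most $kr$ other users, so the second branch obtains at least $1/r$ of their total optimal utility. Concavity gives the first claim.

For the second claim, take equal contributions and make the scheme symmetric by numbering the users at random. Let $h=\lceil kr\rceil$. First suppose that $h-1$ users demand $k/h$ and the rest demand 1. Each of the latter receives at most $k/(N-h+1)\le2k/N$ in expectation. By truthfulness, she cannot obtain more useful service by declaring $k/h$.

Now suppose that $h$ users demand $k/h$ and the rest demand 1. By the preceding paragraph and symmetry, each of the $h$ users has expected fill rate at most $2h/N\le4/r$. The other fill rates sum to at most $k\le h/r$. The welfare is thus at most $5h/r$, whereas serving the $h$ users fully gives $h\ln2$. Finally, $5/\ln2<8$. ∎

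## VII. Performance Evaluation

### A. Macro-level Performance

Table I collects the worst-case fairness ratios.

**Table I: The price of truthfulness for demand fairness.**

| System | Price |
|---|---|
| Any replicable class, alternative options | exactly $\Gamma$ |
| Arbitrarily many pools, demands at most $1/k$, alternative options | exactly $1+1/k$ |
| Arbitrarily many $m$-resource servers, alternative options | exactly $m+1$ |
| One pool, demands at most $1/k$, arbitrary contributions | $1+\Theta(1/k)$ |
| One $m$-resource server, one option per user | $\Theta(\log m)$ |

### B. Micro-level Performance

We illustrate LDF by direct calculation on the 100-user example of [1]. One user demands 1 hour and the rest demand 0.5 hours. One of the latter contributes half as much as everybody else. The pool holds 37.875 hours and no demand exceeds 1 hour, so we may take $k=37$.

With honest declarations, IDF gives each full contributor a fill rate of 75.4%. A normal user who declares 1 hour raises her fill rate to 100%. If everybody does so, the user who really needs 1 hour falls to 38.1%. Under LDF, each full contributor has an expected fill rate of 73.4%, and the same unilateral lie lowers it to 72.7%.

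## VIII. Conclusion

We studied demand-based incentives when demands are private. For every replicable class of bundles, truthful demand fairness costs exactly the integrality gap, and an all-or-nothing lottery is optimal. On a single pool with small demands, fairness is therefore almost free, whereas the loss in social welfare grows with the population.

Our guarantees concern expected fill rates and the worst case over profiles. They do not cover users who are averse to the risk within a slot, and LDF may leave capacity unused on easy profiles. The exact constant for a single pool and the strategic choice of contributions remain open.
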